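\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short convergence proof for inverse covariance estimation with graph constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the algorithm behind CARGO, a Gaussian graphical model
that Liu, Wu, Irving and Li introduced for magnetic interactions in high
entropy alloys. Their main theorem says that a penalty decomposition scheme,
whose inner loop ends under a computable rule, converges to the constrained
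posterior mode. We give an elementary, self-contained proof of about one page.
Adding the optimality conditions of the last two inner updates produces a
single inequality. Evaluated at a multiple of the identity, it yields
boundedness and asymptotic feasibility together, and its limit is the
optimality condition for the mode. The proof uses no Kurdyka--{\L}ojasiewicz
theory, level set estimates, Lagrange multipliers, or general theorem on
penalty methods. It covers all admissible Wishart degrees of freedom,
including those for which the objective is not convex.
\end{abstract}

\section{Introduction}

High entropy alloys mix several elements in comparable proportions, and the
magnetic moment of an atom in such an alloy depends on the types of its
neighbors. \citet{liu2021} describe this dependence by a conditional
autoregressive model with graph constraints, or CARGO. Fitting the model means
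minimizing a log-determinant objective over matrices that have a prescribed
pattern and whose eigenvalues are bounded below. Their algorithm keeps one
matrix for each constraint and ties the two together by a growing quadratic
penalty. Their main result, Theorem~4.4, states that the iterates are bounded,
that the two matrices approach each other, and that every accumulation point
solves the constrained problem.

The original proof has several layers. It bounds the level sets of the
objective and of the penalized objective, and establishes that both have
unique minimizers. It obtains convergence of the inner loop from the
Kurdyka--{\L}ojasiewicz framework of \citet{attouch2013}. It then compares the
computed iterates with exact penalized minimizers and invokes the convergence
theorem for penalty methods \citep{nocedal2006}.

We know of no other proof of this theorem, although related methods have been
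widely studied. \citet{lu2013} analyze penalty decomposition for sparse
problems. They keep the iterates bounded by restarting from a feasible point,
a step that CARGO does not have, and identify limits by bounding multipliers
under Robinson's condition. \citet{kanzow2023} allow general closed constraint
sets and inexact updates, and prove stationarity results for a feasible
accumulation point whose existence is assumed.

In this article, we prove the theorem of \citet{liu2021} directly from the
stopping rule. The ideas we use have classical sources. Testing a penalized
problem at a fixed feasible point and then passing to the limit is the
penalization argument for variational inequalities of
\citet[Chapter~3]{lions1969}; see also \citet{han2019}. \citet{kanzow2018}
likewise use convexity of the constraints to identify limits without a
constraint qualification. The descent inequality for the inner loop is
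standard \citep{attouch2010}. Our contribution is to show how little is needed
for CARGO. When the test point is $\epsilon I$, the least element of the
eigenvalue constraint set, the log-determinant contributes only a bounded
term, and one explicit estimate replaces the preparatory results above. No
theorem from the cited works enters the proof.

Section~\ref{sec:method} sets up the estimation problem.
Section~\ref{sec:analysis} recalls the algorithm and proves the theorem.
Section~\ref{sec:discussion} compares the argument with the original one.

\section{Method}\label{sec:method}

We equip $\mathbb{R}^{p\times p}$ with the inner product
$\ip{X}{Y}=\tr(X^{T}Y)$ and the Frobenius norm $\|\cdot\|$. The subspace of
symmetric matrices is $\mathbb{S}^p$, and $\lambda_1(X),\dots,\lambda_p(X)$
are the eigenvalues of $X\in\mathbb{S}^p$. The symbols $\succeq$ and $\succ$
refer to the positive semidefinite order.

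\subsection{Graph constraints}

Consider an undirected graph on $p$ atoms with types $s_1,\dots,s_p$. In
CARGO, the inverse covariance matrix lies in the linear space $N$ of all
$X\in\mathbb{S}^p$ such that $X_{ii}$ depends only on $s_i$, the entry
$X_{ij}$ on an edge depends only on $\{s_i,s_j\}$, and all other entries
vanish. Constraints of this kind also define the colored graphical models of
\citet{hojsgaard2008}. Positive definiteness is enforced by fixing
$\epsilon>0$ and requiring $X$ to lie in the closed convex set
\[
M=\{X\in\mathbb{S}^p: X\succeq\epsilon I\}.
\]
Our proof applies to \emph{any closed convex set
$N\subseteq\mathbb{R}^{p\times p}$ containing $\epsilon I$}.

\subsection{Posterior mode under the constrained Wishart prior}

Let $S\succeq0$ be the sample covariance matrix, and let the Wishart prior
have scale matrix $B\succ0$ and $\nu>p-1$ degrees of freedom. Put $a=\nu-p$
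and $A=B^{-1}+S$. The estimation problem is
\begin{equation}\label{eq:problem}
\min\{F(X):X\in M\cap N\},\qquad F(X)=\ip{A}{X}-a\log\det X .
\end{equation}
On positive definite matrices, $\nabla F(X)=A-aX^{-1}$. The second derivative
in a direction $H\in\mathbb{S}^p$ is $a\|X^{-1/2}HX^{-1/2}\|^2$, so $F$ is
strictly convex when $a>0$. With $\sigma>0$ denoting the least eigenvalue of
$A$, we also have
\begin{equation}\label{eq:trace}
\ip{A}{W}\ge\sigma\tr W\ge\sigma\|W\|\qquad\text{for all }W\succeq0 .
\end{equation}

\begin{remark}
The set $N$ above is the one that \citet{liu2021} spell out in the proof of
their Proposition~4.3. Their earlier description, in terms of conditional
variances $\kappa_i=1/X_{ii}$, leaves implicit that atoms of one type share
the same $\kappa_i$. This is needed for their assertion that $N$ is convex.
That description also asks for a positive diagonal, which affects neither
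$M\cap N$ nor the iterates below. Indeed, $Y_{l+1}$ in \eqref{eq:Y} is the
projection of $(\gamma X_{l+1}+Y_l)/(\gamma+1)$ onto $N$. The projection
averages diagonal entries within each type, so they stay positive.
\end{remark}

\section{The Gauss--Seidel scheme and its convergence}\label{sec:analysis}

The algorithm has two loops. The inner loop decreases
\[
P_\gamma(X,Y)=F(X)+\frac{\gamma}{2}\|X-Y\|^2
\]
over $M\times N$ for a fixed $\gamma>0$, and the outer loop sends $\gamma$ to
infinity.

\subsection{Proximal updates for a fixed penalty}

Starting from a pair $(X_0,Y_0)$, the inner loop computes
\begin{align}
X_{l+1}&\in\argmin_{X\in M}
 \Big\{P_\gamma(X,Y_l)+\tfrac12\|X-X_l\|^2\Big\},\label{eq:X}\\
Y_{l+1}&\in\argmin_{Y\in N}
 \Big\{P_\gamma(X_{l+1},Y)+\tfrac12\|Y-Y_l\|^2\Big\}.\label{eq:Y}
\end{align}
For $l\ge1$, define the residuals
\[
U_l=(X_{l-1}-X_l)+\gamma(Y_{l-1}-Y_l),\qquad V_l=Y_{l-1}-Y_l .
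\]
Given a tolerance $\delta>0$, the loop ends at the first $l\ge1$ with
\begin{equation}\label{eq:stop}
\max\{\|U_l\|,\|V_l\|\}\le\delta .
\end{equation}
We first check that this happens.

\begin{lemma}\label{lem:stop}
For any $\gamma,\delta>0$ and any starting pair, the minima in \eqref{eq:X}
and \eqref{eq:Y} are attained, and \eqref{eq:stop} holds for some $l\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:trace},
$F(X)\ge\sum_i\{\sigma\lambda_i(X)-a\log\lambda_i(X)\}$ on $M$, and
$\sigma t-a\log t$ is bounded below for $t\ge\epsilon$. Hence $P_\gamma$ is
bounded below. Each update therefore minimizes a continuous coercive function
over a nonempty closed set, and the minimum is attained. For $l\ge1$ we have
$(X_l,Y_l)\in M\times N$. Using $X_l$ as a competitor in \eqref{eq:X} and
$Y_l$ as a competitor in \eqref{eq:Y} gives
\[
\tfrac12\|X_{l+1}-X_l\|^2+\tfrac12\|Y_{l+1}-Y_l\|^2
\le P_\gamma(X_l,Y_l)-P_\gamma(X_{l+1},Y_{l+1}).
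\]
The right side telescopes, so the left side is summable. Thus $U_l\to0$ and
$V_l\to0$.
\end{proof}

\subsection{Penalty decomposition with an increasing penalty}

Algorithm~\ref{alg:cargo} is the procedure of \citet{liu2021}, with their
tolerances $\epsilon^k$ renamed $\delta_k$. As in their theorem, the outer
loop runs indefinitely.

\begin{algorithm}[ht]
\caption{The CARGO iteration for Problem \eqref{eq:problem}.}
\label{alg:cargo}
\begin{algorithmic}[1]
\Require $\gamma_0>0$, $\eta>1$, positive tolerances $\delta_k\to0$,
$X^0=I$, $Y^0\succ0$.
\For{$k=0,1,2,\dots$}
\State Put $\gamma=\gamma_k$, $\delta=\delta_k$ and $(X_0,Y_0)=(X^k,Y^k)$.
\State Apply \eqref{eq:X}--\eqref{eq:Y} up to the first $l\ge1$ satisfying
\eqref{eq:stop}.
\State Put $(X^{k+1},Y^{k+1})=(X_l,Y_l)$ and $\gamma_{k+1}=\eta\gamma_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Parts (i)--(iii) of the next result are Theorem~4.4 of \citet{liu2021}.

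\begin{theorem}\label{thm:main}
The iterates of Algorithm~\ref{alg:cargo} have the following properties.
\begin{enumerate}
\item[(i)] $\sup_k\,(\|X^k\|+\|Y^k\|)<\infty$.
\item[(ii)] $\|X^k-Y^k\|\to0$ as $k\to\infty$.
\item[(iii)] Every accumulation point $(X^\star,Y^\star)$ has
$X^\star=Y^\star$, and this matrix is the unique global minimizer of Problem
\eqref{eq:problem}.
\end{enumerate}
Consequently the minimizer exists, and both $X^k$ and $Y^k$ converge to it.
\end{theorem}

\begin{proof}
Fix $k$. Write $(X,Y)=(X^{k+1},Y^{k+1})$, $\gamma=\gamma_k$ and
$\delta=\delta_k$, and let $U,V$ be the residuals at which the inner loop
stopped. By the definition of the residuals, the objectives of the last two
updates have gradients $\nabla F(X)+\gamma(X-Y)-U$ at $X$ and
$\gamma(Y-X)-V$ at $Y$. Since $X$ and $Y$ minimize these objectives over the
convex sets $M$ and $N$, every $Z\in M\cap N$ satisfies
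\[
\ip{\nabla F(X)+\gamma(X-Y)-U}{X-Z}\le0,\qquad
\ip{\gamma(Y-X)-V}{Y-Z}\le0 .
\]
Adding these inequalities and using \eqref{eq:stop}, we get
\begin{align*}
\ip{\nabla F(X)}{X-Z}+\gamma\|X-Y\|^2
&\le\delta\|X-Z\|+\delta\|Y-Z\|\\
&\le2\delta\|X-Z\|+\delta\|X-Y\|.
\end{align*}
Because $\delta\|X-Y\|\le\frac{\gamma}{2}\|X-Y\|^2+\frac{\delta^2}{2\gamma}$,
it follows that
\begin{equation}\label{eq:key}
\ip{A-aX^{-1}}{X-Z}+\frac{\gamma}{2}\|X-Y\|^2
\le2\delta\|X-Z\|+\frac{\delta^2}{2\gamma}.
\end{equation}

To obtain (i) and (ii), take $Z=\epsilon I$. Since $X\succeq\epsilon I$, we
have $\ip{A}{X-\epsilon I}\ge\sigma\|X-\epsilon I\|$ by \eqref{eq:trace}, and
\[
\ip{X^{-1}}{X-\epsilon I}
=\sum_{i=1}^p\Big(1-\frac{\epsilon}{\lambda_i(X)}\Big)\in[0,p].
\]
With the indices restored, \eqref{eq:key} therefore gives
\begin{equation}\label{eq:bound}
(\sigma-2\delta_k)\|X^{k+1}-\epsilon I\|
+\frac{\gamma_k}{2}\|X^{k+1}-Y^{k+1}\|^2
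\le p\max\{a,0\}+\frac{\delta_k^2}{2\gamma_k}.
\end{equation}
The right side is bounded, $\sigma-2\delta_k\ge\sigma/2$ for all large $k$,
and $\gamma_k\to\infty$. Hence $X^k$ is bounded and $X^k-Y^k\to0$, which
proves (i) and (ii).

Turning to (iii), we have $X^\star=Y^\star\in M\cap N$ by (ii) and the
closedness of $M$ and $N$. Let $Z\in M\cap N$ with $Z\ne X^\star$.

Suppose that $a>0$. Drop the nonnegative penalty term in \eqref{eq:key} and
pass to the limit along a subsequence converging to $X^\star$. As $\nabla F$
is continuous on $M$, we obtain $\ip{\nabla F(X^\star)}{X^\star-Z}\le0$.
Strict convexity then yields
\[
F(Z)>F(X^\star)+\ip{\nabla F(X^\star)}{Z-X^\star}\ge F(X^\star).
\]
If $a\le0$, the right side of \eqref{eq:bound} tends to zero, so
$X^\star=\epsilon I$. By \eqref{eq:trace} and $\det(Z/\epsilon)\ge1$,
\[
F(Z)-F(X^\star)=\ip{A}{Z-\epsilon I}-a\log\det(Z/\epsilon)
\ge\sigma\|Z-\epsilon I\|>0 .
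\]
In both cases $X^\star$ is the unique global minimizer, which proves (iii).

Finally, by (i) and (iii) the sequence is bounded and has exactly one
accumulation point, so it converges.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have derived the convergence theorem for CARGO from the single inequality
\eqref{eq:key}. The argument looks only at the last two updates of each inner
loop, and it never compares one outer iterate with another. For this reason
the supporting results of \citet{liu2021}, namely their Lemma~3.1,
Theorems~3.2, 4.1 and 4.2, and Proposition~4.3, are not needed. Their
Theorem~3.2, on existence and uniqueness of the posterior mode, becomes a
consequence. We have not reproved their Theorem~4.2, which concerns an inner
loop that is never stopped.

Avoiding exact penalized minimizers also removes two steps of the original
proof that would need repair. First, its parts (i) and (ii) treat $(X^k,Y^k)$
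as an exact minimizer, although the inner loop ends after finitely many
updates. Second, its part (iii) uses strong convexity of $P_\gamma$ on
$M\times N$. This fails, because the second derivative of
$t\mapsto P_\gamma(tI,tI)$ is $ap/t^2$, which tends to zero as $t\to\infty$.

The proof gives somewhat more than the original statement. It allows any
positive sequences $\gamma_k\to\infty$ and $\delta_k\to0$, with no relation
between them, and any starting pair in each inner loop. It allows further
closed convex restrictions that $\epsilon I$ satisfies, such as requiring
chosen interactions to be nonnegative. It also quantifies part (ii): whenever
$\delta_k\le\sigma/2$, inequality \eqref{eq:bound} shows that
\[
\|X^{k+1}-Y^{k+1}\|^2
\le\frac{2p\max\{\nu-p,0\}}{\gamma_k}+\frac{\delta_k^2}{\gamma_k^2}.
\]

\end{document}
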